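\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\T{\mathbb{T}}\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\Z{\mathbb{Z}}\def\N{\mathbb{N}}\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}\def\cP{\mathcal{P}}\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}\def\cE{\mathcal{E}}\def\cN{\mathcal{N}}
\def\TV{\mathbf{TV}}\def\bS{\mathbf{S}}\def\bP{\mathbf{P}}\def\bH{\mathbf{H}}
\def\one{\mathbf{1}}\def\im{\mathbf{i}}\def\Var{\operatorname{Var}}

\title{Sparse polynomial interpolation: how much is lost in the\\ semidefinite relaxation of super-resolution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
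Interpolating a sparse polynomial amounts to recovering a signed measure with $r$ atoms on the torus $\T^n$ from its moments. Total variation (TV) minimization does so by an infinite-dimensional program, which in practice is replaced by a semidefinite relaxation. We prove that, measure by measure and in every dimension, this replacement costs only logarithmic factors in the degree. If TV minimization recovers the measure from its moments of degree $d$, then a single semidefinite program, with moments of degree $O(d\log(2d)\log(r\kappa))$, recovers it exactly. Here $\kappa$ is the condition number of the Vandermonde system. No separation or nondegeneracy is assumed, the constants are absolute, and $\kappa$ disappears when TV minimization succeeds for all signs. In that case the hierarchy that uses only holomorphic moments, proposed as a heuristic by Josz, Lasserre and Mourrain, is also exact, at order $O(d^2\log^2(2d)\log r)$. The exponent $2$ is optimal, and the factor $\log(r\kappa)$ is optimal up to an iterated logarithm. The proofs rest on a geometric quantity that determines, up to logarithmic factors, the degree needed for any given support.

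\medskip\noindent\textbf{Keywords:} Sparse interpolation, super-resolution, semidefinite programming, finite convergence, Prony's method.
\end{abstract}

\section{Introduction}

Consider a black box that evaluates an unknown real polynomial $g=\sum_\beta g_\beta z^\beta$ with $r$ terms. Fix $\varphi\in\T^n$ such that the $r$ points $\varphi^\beta=(\varphi_1^{\beta_1},\dots,\varphi_n^{\beta_n})$ are distinct. The value $g(\varphi^\alpha)$ is the moment of index $\alpha$ of the signed measure $\mu=\sum_\beta g_\beta\delta_{\varphi^\beta}$. Josz, Lasserre and Mourrain \cite{JLM} used this identity to compare three ways of finding $g$: Prony's method, $\ell_1$-minimization on a grid, and super-resolution by semidefinite programming (SDP).

For the third method they left two questions open. First, no bound was known on the order at which the multivariate SDP hierarchy becomes exact \cite[\S4.3]{JLM}. Second, they observed that the hierarchy still worked when given only the moments with $\alpha\in\N^n$, and asked whether the recovery guarantee survives \cite[\S1, \S5]{JLM}. We answer both for the hierarchies used in their experiments, in which the number of evaluations grows with the relaxation order.

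\subsection*{Prony}
Multivariate Prony methods \cite{KPRO} need no separation of the atoms. Their stability is governed by a Vandermonde matrix, whose conditioning has been studied for separated and for clustered atoms, see e.g.\ \cite{Moitra,DB}.

\subsection*{Sparse recovery and super-resolution}
Cand\`es and Fernandez-Granda \cite{CFG} proved that TV minimization recovers well separated atoms, and \cite{PKP} treats higher dimensions and general kernels. In \cite[\S3.3]{JLM} the sufficient degree is about $r^2$ times an interpolation constant of the support. These are sufficient conditions. In high dimension the minimum separation does not determine the degree that a given support needs (see \S\ref{sec:disp}).

\subsection*{Semidefinite relaxations}
For $n=1$, TV minimization is a single SDP. For $n>1$ one uses a hierarchy \cite{DGHL,JLM}, built from real or from Hermitian squares \cite{JM}. Convergence rates of such hierarchies are well studied \cite{BR,Opt}, with constants that depend on the dimension. Finite convergence holds in polynomial optimization under nondegeneracy conditions \cite{Nie}, and Huang \cite{Huang} recently bounded the exact order in that setting. His bound depends on the dimension and on the nondegeneracy constants, and grows at least exponentially with the number of minimizers.

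\subsection*{Query complexity}
Several ideas used below come from query complexity on Boolean inputs. Discarding a fraction of the remaining candidates in each round is standard in exact learning and oracle identification \cite{SG,Kothari}. Aaronson and Ben-David \cite{AB} used it to compare complexity measures up to the logarithm of the size of the domain. Lemma \ref{lem:BM} is a continuous version of the fractional block sensitivity bound of Anshu, Ben-David and Kundu \cite{ABK}, which builds on \cite{NS}. The odd polynomial in Lemma \ref{lem:step} plays the role of fixed-point amplitude amplification \cite{YLC}. No knowledge of these works is needed to read the proofs.

\subsection*{Contribution}

$\bullet$ We define the \emph{dispersion} $\Delta$ of a support. The least degree at which TV minimization recovers all measures with that support lies between $c/(\Delta\log(4/\Delta))$ and $C\log r/\Delta$, with absolute constants (Theorem \ref{thm:support}).

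$\bullet$ Our main result is that whenever TV minimization recovers $\mu$ at degree $d$, the Toeplitz SDP of order $Cd\log(2d)\log(r\kappa)$ recovers $\mu$ (Theorem \ref{thm:measure}). Its solution is unique and satisfies the rank conditions needed to extract the atoms. If TV minimization succeeds for all signs, order $Cd\log(2d)\log r$ suffices. To our knowledge no dimension-free comparison of the two programs was known.

$\bullet$ If TV minimization succeeds for all signs, the two hierarchies of \cite{JLM}, including the heuristic one, are exact at order $Cd^2\log^2(2d)\log r$ (Theorem \ref{thm:hol}). The same conclusions hold whenever the grid LP succeeds for all signs or Prony's Vandermonde matrix is well conditioned (Corollary \ref{cor:three}).

$\bullet$ Both losses are real. There are measures with $d=22$ that require order $c\log(r\kappa)/\log\log(r\kappa)$ (Theorem \ref{thm:log}). There are supports on which the hierarchies of \cite{JLM} require order $cd^2/\log^4d$ (Theorem \ref{thm:quad}). So allowing negative exponents in the index set of the Toeplitz matrices can save a square root in the order.

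\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
Let $\cL_d$ be the complex span of the functions $z^\alpha$ on $\T^n$ with $\alpha\in\Z^n$ and $\|\alpha\|_1\le d$. Let $\cP_d$ be the span of those with $\alpha\in\N^n$. For a subspace $\cV$, let $\Sigma(\cV)$ be the cone of finite sums $\sum|f_j|^2$ with $f_j\in\cV$. We write $\|f\|_\infty$ for the supremum on $\T^n$, $\|f\|_1$ for the sum of the moduli of the coefficients, and $\mu(f)=\int f\,d\mu$. The Chebyshev polynomials are denoted $T_m$. Logarithms are in base $2$, and $C,c>0$ are absolute constants that may change from line to line.

Throughout, $\Xi=\{\xi_1,\dots,\xi_r\}\subset\T^n$ with $r\ge2$, and $\mu=\sum_iw_i\delta_{\xi_i}=\mu^+-\mu^-$ with $w_i\in\R\setminus\{0\}$. The supports of $\mu^\pm$ are $\Xi_\pm$. \emph{Lagrange polynomials} are functions $u_1,\dots,u_r$ with $u_i(\xi_j)=\delta_{ij}$. Put
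\[
\kappa(\cV)=\min\{\max_i\|u_i\|_1:\ u_1,\dots,u_r\in\cV\text{ are Lagrange polynomials}\}\in[1,\infty].
\]
This is the least factor by which a linear method amplifies errors from the moments to the weights, in the maximum norm, when the support is known.

We use two classical facts \cite{Boas,RS}. Restricting $p\in\cL_d$ to a line in the angle variables gives a bounded function of exponential type. Hence, for $\theta,\theta',\eta\in\R^n$,
\begin{equation}\label{eq:bern}
|p(e^{\im\theta})-p(e^{\im\theta'})|\le d\|\theta-\theta'\|_\infty\|p\|_\infty,\qquad
|p(e^{\im(\theta+\im\eta)})|\le e^{d\|\eta\|_\infty}\|p\|_\infty .
\end{equation}
Next, if $Q$ is a real polynomial of degree at most $k$ with $|Q|\le A$ on $\{0,1\}^m$, then
\begin{equation}\label{eq:markov}
\Big|\sum_{j=1}^m\big(Q(e_j)-Q(0)\big)\Big|\le 2Ak^2 .
\end{equation}
This is Markov's inequality at $t=0$ for the polynomial $t\mapsto\E Q(y)$ on $[0,1]$, where the $y_j$ are independent Bernoulli variables with mean $t$.

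\subsection{Super-resolution and its relaxations}
The super-resolution problem, over real signed measures $\nu$ on $\T^n$, is
\[
(\TV_d)\qquad \min\{\|\nu\|_{TV}:\ \nu(f)=\mu(f)\ \text{for all }f\in\cL_d\}.
\]
Its relaxations have the form
\begin{equation}\label{eq:sdp}
\min\{L^+(1)+L^-(1):\ L^\pm\ge0\text{ on }\Sigma(\cV),\ \ L^+-L^-=\mu\text{ on }\cW\},
\end{equation}
where $L^\pm$ are linear functionals on $\cV\overline\cV=\operatorname{span}\{f\bar h:f,h\in\cV\}$. Positivity means that the Toeplitz matrices $(L^\pm(z^{\alpha-\beta}))$, indexed by the monomials of $\cV$, are positive semidefinite. We consider three cases.
\begin{itemize}
\item[$(\bS_D)$] $\cV=\cL_D$ and $\cW=\cV\overline\cV=\cL_{2D}$. This is the symmetric hierarchy.
\item[$(\bP_D)$] $\cV=\cP_D$ and $\cW=\cV\overline\cV$. This is the program $(\bP_{D,D})$ of \cite[\S3.4]{JLM}.
\item[$(\bH_D)$] $\cV=\cW=\cP_D$. This is the heuristic program of \cite[\S5]{JLM}.
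\end{itemize}
A program \emph{recovers $\mu$} if $\mu$, respectively $(\mu^+,\mu^-)$, is its unique optimal solution. It \emph{recovers $\Xi$} if it recovers every real measure with support $\Xi$.

Adding Haar measure to both $\mu^+$ and $\mu^-$ gives a strictly feasible point of \eqref{eq:sdp}. So by SDP duality the values of $(\bS_D)$ and $(\bP_D)$ are given by
\begin{equation}\label{eq:dual}
\max\{\mu(h):\ 1+h\in\Sigma(\cV),\ 1-h\in\Sigma(\cV)\}.
\end{equation}
A \emph{certificate} for $\mu$ is a real-valued $p$ with $\|p\|_\infty\le1$ and $p=\pm1$ on $\Xi_\pm$.

\begin{lem}\label{lem:cert}
(i) If $(\TV_d)$ recovers $\mu$, then $\mu$ has a certificate in $\cL_d$ and $\kappa(\cL_d)<\infty$.

(ii) If $\mu$ has a certificate in $\cL_d$ and $\kappa(\cL_t)<\infty$, then $(\TV_{d+2t+2})$ recovers $\mu$.
\end{lem}
\begin{proof}
(i) By the Hahn--Banach and Riesz theorems, the value of $(\TV_d)$ is the maximum of $\mu(p)$ over real $p\in\cL_d$ with $\|p\|_\infty\le1$. A maximizer is a certificate. If $\kappa(\cL_d)=\infty$, some nonzero measure $\nu$ on $\Xi$ annihilates $\cL_d$, and we can take it real. Then $\|\mu+s\nu\|_{TV}$ is affine in $s$ near $0$, which contradicts uniqueness.

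(ii) Let $\nu$ be optimal and let $p$ be the certificate. From $\|\nu\|_{TV}\le\mu(p)=\nu(p)$ we get $|\nu|=p\nu$. If $f\in\cL_{t+1}$ vanishes on $\Xi$, then $|\nu|(|f|^2)=\mu(p|f|^2)=0$. The common zero set of $1-\sum_iu_i$ and of all $(z_k-\xi_{ik})u_i$ is $\Xi$. So $\nu$ is supported on $\Xi$, and $\nu(u_i)=\mu(u_i)$ gives $\nu=\mu$.
\end{proof}

\subsection{Dispersion}\label{sec:disp}
For disjoint nonempty finite sets $A,B\subset\T^n$ define
\begin{equation}\label{eq:disp}
\Delta(A,B)=\min_{X,Y}\ \max_{1\le k\le n}\ \big(\E|X_k-Y_k|^2\big)^{1/2}\in(0,2],
\end{equation}
where $X\in A$ and $Y\in B$ are independent random points with arbitrary laws. Put $\Delta(\mu)=\Delta(\Xi_+,\Xi_-)$, with $\Delta(\mu)=\infty$ if $\mu$ has only one sign. Let $\Delta(\Xi)$ be the minimum of $\Delta(A,B)$ over the partitions of $\Xi$ into two nonempty parts.

For $n=1$, $\Delta(\Xi)$ is the minimum separation. In general the two notions differ. The $n$ points of $\{\pm1\}^n$ with exactly one negative coordinate have dispersion of order $n^{-1/2}$. The $n$ points $(-1,\dots,-1,1,\dots,1)$ with at least one negative coordinate have dispersion of order $1$. Both sets have minimum separation of order $1$ in every $\ell_p$ norm.

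\subsection{Sphere maps}
A \emph{sphere map of degree $D$} is a finite vector $F=(f_o)_o$ of elements of $\cL_D$ with $\sum_o|f_o|^2=1$ on $\T^n$. It is \emph{inner} if it is the first column of a square matrix with entries in $\cP_D$ that is unitary at every point of $\T^n$. Constant unit vectors and holomorphic monomials are inner.

There are two basic operations. We may multiply $F$ by a constant isometry. We may also choose a sphere map $H_o$ of degree $D'$ for each $o$ and form the \emph{graft} $(f_oH_o)_o$, which has degree $D+D'$. Tensor products are grafts. Both operations preserve innerness. For the first, pad the matrix with an identity block and extend the isometry to a unitary matrix. For the second, write $H_o=U_oe_1$, so that the graft is $\bigoplus_oU_o$ applied to the inner map $(f_oe_1)_o$.

The \emph{Gram matrix} of $F$ is $G_{ij}=F(\xi_i)^*F(\xi_j)$. Its entries are bounded in modulus by the \emph{overlaps} $\beta_F(\xi_i,\xi_j)$, where
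\[
\beta_F(x,y)=\sum_o|f_o(x)|\,|f_o(y)|\le1 .
\]
We say that $F$ \emph{separates $\mu$} if $G\succ0$ and $G_{ij}=0$ whenever $w_iw_j<0$.

\section{Exact recovery by a single semidefinite program}

We do not try to express a given certificate through sums of squares. We show that its existence forces the dispersion to be large, and then build a new certificate from the dispersion alone.

\subsection{A certificate forces dispersion}
The first lemma replaces the uniform distance in \eqref{eq:bern} by a mean square distance. The coordinates of $\theta$ may depend on each other in any way.

\begin{lem}\label{lem:BM}
Let $d\ge1$ and let $p\in\cL_d$ be real with $\|p\|_\infty\le1$. Let $\theta$ be a random vector in $[-\pi,\pi]^n$ taking finitely many values, with $\E\theta_k^2\le\sigma^2$ for all $k$. Then
\[
|\E p(e^{\im\theta})-p(1,\dots,1)|\le\tfrac14+C\big(\sigma d\log(2d)\big)^2 .
\]
\end{lem}
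\begin{proof}
By continuity we may assume that $\theta$ is uniform on a list $\theta^1,\dots,\theta^m$, with repetitions allowed. Put $\tau_l=2^l/(8d)$ and $\ell=\lceil\log(8\pi d)\rceil$. For $1\le l\le\ell$ let
\[
J_{kl}=\{j:\ \tau_{l-1}<|\theta^j_k|\le\tau_l\},\qquad\text{so that}\quad |J_{kl}|\le4m\sigma^2/\tau_l^2 .
\]

\emph{Step 1: encoding each scale.} If $J_{kl}$ is empty put $b_{kl}=0$. Otherwise let $N=|J_{kl}|$, $M=\lceil\pi\sqrt N/2\rceil\le3\sqrt N$ and $a=\sin^2(\pi/2M)\le1/N$. The polynomial $R(t)=(1-T_M(1-2at))/(2t)$ satisfies $R(1)=1$ and $0\le tR(t)\le1$ on $[0,N]$. Put
\[
b_{kl}(y)=R\Big(\sum_{j\in J_{kl}}y_j\Big)\sum_{j\in J_{kl}}y_j\,\theta^j_k/\tau_l .
\]
This polynomial has degree at most $6\sigma\sqrt m/\tau_l$ and is bounded by $1$ on $\{0,1\}^m$. The vectors $b_l=(b_{kl})_k$ satisfy $b_l(0)=0$ and $\|\sum_l\tau_lb_l(e_j)-\theta^j\|_\infty\le\tau_0$.

\emph{Step 2: truncation.} Consider the entire function $\Psi(x_1,\dots,x_\ell)=p(\exp(\im\sum_l\tau_lx_l))$ of $x_l\in\C^n$. Let $S_l$ truncate the Taylor series at total degree $4\cdot2^l$ in the variables $x_l$. Fix $x_1,\dots,x_\ell\in[-1,1]^n$. If the first $l$ of these vectors are multiplied by complex scalars of modulus $2$, then \eqref{eq:bern} bounds $|\Psi|$ by $\exp(2d\sum_{i=1}^l\tau_i)\le2^{2^l}$. Cauchy's estimates in these $l$ scalars give
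\[
|S_1\cdots S_{l-1}(I-S_l)\Psi(x)|\le2^{2^l}\,2^{l-1}\,2^{-4\cdot2^l}.
\]
Summing over $l$, the real polynomial $\widetilde\Psi=S_1\cdots S_\ell\Psi$ is within $1/8$ of $\Psi$ on the cube. Also $\widetilde\Psi(0)=\Psi(0)$.

\emph{Step 3.} The polynomial $Q(y)=\widetilde\Psi(b_1(y),\dots,b_\ell(y))$ has degree at most
\[
\sum_{l=1}^\ell4\cdot2^l\cdot6\sigma\sqrt m/\tau_l=192\,\ell d\sigma\sqrt m .
\]
It is bounded by $9/8$ on $\{0,1\}^m$, and $Q(0)=p(1,\dots,1)$. By \eqref{eq:bern}, $|Q(e_j)-p(e^{\im\theta^j})|\le1/8+d\tau_0=1/4$. Apply \eqref{eq:markov} and divide by $m$.
\end{proof}

\begin{prop}\label{prop:lower}
If $\mu$ has a certificate in $\cL_d$, $d\ge1$, then $1/\Delta(\mu)\le Cd\log(2d)$.
\end{prop}
\begin{proof}
We may assume that both signs occur. Let $X,Y$ attain $\Delta=\Delta(\mu)$ in \eqref{eq:disp}. For each $k$, some value $c_k$ of $Y_k$ satisfies $\E|X_k-c_k|^2\le\Delta^2$, and then $\E|Y_k-c_k|^2\le4\Delta^2$. An arc is at most $\pi/2$ times its chord. So the angles of $X_k/c_k$ and $Y_k/c_k$ have mean square at most $(\pi\Delta)^2$. Apply Lemma \ref{lem:BM} twice to $p(c_1z_1,\dots,c_nz_n)$, where $p$ is the certificate. This gives
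\[
2=\E p(X)-\E p(Y)\le\tfrac12+C(\Delta d\log(2d))^2.\qedhere
\]
\end{proof}

\subsection{Dispersion yields sphere maps}

\begin{lem}\label{lem:step}
Let $\Delta=\Delta(A,B)$, and let $X\in A$ and $Y\in B$ be independent random points.

(i) There is an inner map $H$ of degree $1$ with $\E\beta_H(X,Y)\le1-\Delta^2/32$.

(ii) There is a sphere map $H$ of degree at most $68/\Delta$ with $\E\beta_H(X,Y)\le1-1/96$.
\end{lem}
\begin{proof}
Write $|H|$ for the vector of moduli of the components of $H$. Then $1-\beta_H(x,y)=\frac12\||H|(x)-|H|(y)\|^2$.

(i) Choose $k$ with $\E|X_k-Y_k|^2\ge\Delta^2$. Let $H$ have the components $h_\zeta=(1+\zeta z_k)/\sqrt8$, $\zeta^4=1$. It is an isometric image of $(1,z_k)/\sqrt2$, hence inner. Since $|h_\zeta|^2=(1+\Re(\zeta z_k))/4\le1/2$, we have
\[
\big||h_\zeta(x)|-|h_\zeta(y)|\big|\ge|\Re(\zeta(x_k-y_k))|/(4\sqrt2).
\]
Summing the squares gives $1-\beta_H(x,y)\ge|x_k-y_k|^2/32$.

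(ii) Let $Z$ equal $X$ or $Y$ according to a fair coin. Identify $\C^n$ with $\R^{2n}$, and let $c\in[-1,1]^{2n}$ be a coordinatewise median of $Z$. As a complex number, $|c_k|\le\sqrt2$.

\emph{A norm in which one class is far from $c$.} For any random $X'\in A$ and $Y'\in B$, \eqref{eq:disp} gives a $k$ with $\E|X'_k-c_k|^2+\E|Y'_k-c_k|^2\ge\Delta^2/2$. By the minimax theorem there is a probability vector $(a_k)$ such that
\[
\sum_ka_k\big(|x_k-c_k|^2+|y_k-c_k|^2\big)\ge\Delta^2/2\qquad\text{for all }x\in A,\ y\in B.
\]
Put $v(z)=\frac13(\sqrt{a_k}(z_k-c_k))_k\in\R^{2n}$ and $s=\|v\|^2\in\cL_1$. Then $\|v\|\ge\Delta/6$ on all of $A$ or on all of $B$. Both $s$ and $1-s$ lie in $\Sigma(\cL_1)$, because $9-|z_k-c_k|^2=7-2|c_k|^2+|z_k+c_k|^2$.

\emph{Amplification.} Take an odd $m$ with $30/\Delta\le m\le34/\Delta$, and put
\[
P(t)=\int_0^t\frac{T_m(u)^2}{u^2}\,du\Big/\int_0^1\frac{T_m(u)^2}{u^2}\,du=t\,g(t^2).
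\]
Here $g$ is a polynomial of degree $m-1$, and $g\ge0$, $0\le P\le1$ on $[0,1]$. Since $|T_m(u)|\ge2mu/\pi$ on $[0,1/m]$, the denominator is at least $4m/\pi^2$. Hence $1-P(t)\le\pi^2/(4mt)\le1/2$ for $\Delta/6\le t\le1$.

Let $\psi=g(s)v$. Its components are real elements of $\cL_m$, and $\|\psi\|=P(\|v\|)\le1$. We have $\E\|\psi(Z)\|^2\ge1/8$. Since $g\ge0$, every $\psi_l(Z)$ has $0$ as a median.

A polynomial that is nonnegative on $[0,1]$ is a product of factors $|s-\lambda|^2$, $\lambda\in\C$, and of nonnegative combinations of $s$ and $1-s$. Therefore $1-\|\psi\|^2=1-sg(s)^2\in\Sigma(\cL_{2m})$.

\emph{The map.} Put $b_l=(2\E\psi_l(Z)^2)^{1/2}$, so that $\|b\|^2\le2$. The identity
\[
1=\sum_l\frac{(b_l+\psi_l)^2+(b_l-\psi_l)^2}{6}+\frac{2-\|b\|^2}{3}+\frac{1-\|\psi\|^2}{3}
\]
gives a sphere map $H$ of degree $2m$ whose components include all $(b_l\pm\psi_l)/\sqrt6$.

A real random variable $U$ with median $0$ satisfies $|\E U|\le\max(\E U_+,\E U_-)\le(\E U^2/2)^{1/2}$, so $\Var U\ge\E U^2/2$. Fix $l$ and write $x=\psi_l(Z)$. Let $U=(|x|-b_l)_+$, and let $U'$ be $x$ clipped to $[-b_l,b_l]$. Both have median $0$, the first by Chebyshev's inequality, and $U+|U'|=|x|$. The sum of $|b_l+x|$ and $|b_l-x|$ is $2b_l+2U$, and their difference is $2U'$. Thus
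\[
\Var|b_l+x|+\Var|b_l-x|=2\Var U+2\Var U'\ge\E(U^2+U'^2)\ge\tfrac12\E x^2 .
\]
Summing over $l$, the unit vector $|H|(Z)$ has total variance at least $\frac16\cdot\frac12\cdot\frac18=\frac1{96}$. Finally,
\[
\E\beta_H(X,Y)=\big\langle\E|H|(X),\E|H|(Y)\big\rangle\le\big\|\E|H|(Z)\big\|^2\le1-\tfrac1{96}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:iter}
Let $\cE$ be the set of pairs $\{i,j\}$ with $w_iw_j<0$ and let $\Delta=\Delta(\mu)$, or let $\cE$ be the set of all pairs with $i\ne j$ and let $\Delta=\Delta(\Xi)$. For $0<\varepsilon\le1$ there is a sphere map $F$ of degree at most $C\Delta^{-1}\log(r/\varepsilon)$ with
$\sum_{\{i,j\}\in\cE}\beta_F(\xi_i,\xi_j)\le\varepsilon$.
There is also an inner one of degree at most $C\Delta^{-2}\log(r/\varepsilon)$.
\end{lem}
\begin{proof}
Start from $F=1$, for which the sum is at most $r^2$, and is $0$ if $\cE$ is empty. Given $F=(f_o)_o$, the component $f_o$ contributes $\sum_{\cE}a_ia_j$, where $a_i=|f_o(\xi_i)|$. If this is $0$ take $H_o=1$.

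Otherwise choose a partition $(A,B)$ of $\Xi$ whose crossing pairs belong to $\cE$ and carry at least half of the contribution. In the first case take $(\Xi_+,\Xi_-)$. In the second case a uniformly random partition carries half on average. Apply Lemma \ref{lem:step} with the laws on $A$ and $B$ proportional to $(a_i)$, and call the result $H_o$.

In the graft $(f_oH_o)_o$ the contribution becomes $\sum_\cE a_ia_j\beta_{H_o}(\xi_i,\xi_j)$. So each round multiplies the sum by at most $1-1/192$ and adds at most $68/\Delta$ to the degree. In the inner case it multiplies the sum by at most $1-\Delta^2/64$ and adds $1$ to the degree. Iterate.
\end{proof}

Approximate orthogonality can be made exact by doubling the degree. The operation is tensoring on a subspace, familiar from D'Angelo's work on sphere maps \cite{DA}.

\begin{lem}\label{lem:exact}
Let $F$ be a sphere map of degree $D$ with Gram matrix $G\succeq\lambda I$, $\lambda>0$. Let $\cE$ be a set of pairs with $\sum_{\cE}|G_{ij}|\le\lambda/8$. Then there is a sphere map of degree $2D$, inner if $F$ is, whose Gram matrix is positive definite and vanishes on $\cE$.
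\end{lem}
\begin{proof}
Note that $\lambda\le1$. Define a Hermitian matrix $M$ by $M_{ij}=G_{ij}/(1-G_{ij})$ if $\{i,j\}\in\cE$, and $M_{ij}=G_{ij}/2$ otherwise. On $\cE$ we have $|M_{ij}-G_{ij}/2|\le|G_{ij}|$. So $\|M-G/2\|\le\lambda/8$ in operator norm, and $0\prec M\prec G$.

Let $V$ be the matrix with columns $F(\xi_i)$, and put $B=VG^{-1}MG^{-1}V^*$. Then $0\preceq B\preceq I$ and $V^*BV=M$. The map
\[
F'=\big((B^{1/2}F)\otimes F,\ (I-B)^{1/2}F\big)
\]
is obtained from $F$ by an isometry followed by a graft. Its Gram matrix is $M\circ G+(G-M)$, where $\circ$ is the entrywise product. This matrix is positive definite by the Schur product theorem. On $\cE$ its entries are $G_{ij}-M_{ij}(1-G_{ij})=0$.
\end{proof}

\begin{prop}\label{prop:maps}
(i) Let $\Delta=\Delta(\mu)$. If $\kappa=\kappa(\cL_t)<\infty$, then $\mu$ is separated by a sphere map of degree at most $C(t+\Delta^{-1}\log(r\kappa))$. If $\kappa=\kappa(\cP_t)<\infty$, it is separated by an inner map of degree at most $C(t+\Delta^{-2}\log(r\kappa))$.

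(ii) Let $\Delta=\Delta(\Xi)$. There is a sphere map of degree at most $C\Delta^{-1}\log r$ with Gram matrix $I$. There is an inner one of degree at most $C\Delta^{-2}\log r$.
\end{prop}
\begin{proof}
(i) Let $u_i=\sum_\alpha u_{i\alpha}z^\alpha$ attain $\kappa$. Put $W=\sum_i\|u_i\|_1\le r\kappa$ and $a_\alpha=\sum_i|u_{i\alpha}|/W$. Then $H=(\sqrt{a_\alpha}z^\alpha)_{a_\alpha>0}$ is a sphere map of degree $t$, and it is inner in the second case. We have $u_i=h_i^*H$ for constant vectors $h_i$ with
\[
\|h_i\|^2=\sum_\alpha|u_{i\alpha}|^2/a_\alpha\le W\|u_i\|_1\le r\kappa^2 .
\]
For $x\in\C^r$, $x_i=h_i^*\sum_jx_jH(\xi_j)$. So the Gram matrix of $H$ is at least $\lambda I$ with $\lambda=(r\kappa)^{-2}$.

Take $F$ from the first case of Lemma \ref{lem:iter} with $\varepsilon=\lambda/8$. The Gram matrix of $F\otimes H$ is the entrywise product of those of $F$ and $H$. It is at least $\lambda I$, and its entries are bounded by the overlaps of $F$. Apply Lemma \ref{lem:exact}.

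(ii) Take $F$ from the second case of Lemma \ref{lem:iter} with $\varepsilon=1/16$. Its Gram matrix is at least $I/2$, and Lemma \ref{lem:exact} applies with $\lambda=1/2$.
\end{proof}

\subsection{The main theorems}

\begin{lem}\label{lem:unique}
If a sphere map $F$ with components in $\cV$ separates $\mu$, then \eqref{eq:sdp} with $\cW=\cV\overline\cV$ recovers $\mu$. Moreover $\mu$ has a certificate in $\cV\overline\cV$, and $\kappa(\cV)<\infty$.
\end{lem}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of $F(\Xi_+)$. Then $q=\|\Pi F\|^2-\|(I-\Pi)F\|^2$ is a certificate, with $1+q=2\|\Pi F\|^2$ and $1-q=2\|(I-\Pi)F\|^2$. For feasible $L^\pm$,
\[
L^+(1)+L^-(1)-\|\mu\|_{TV}=L^+(1-q)+L^-(1+q)\ge0 .
\]
So $(\mu^+,\mu^-)$ is optimal, and at every optimum both terms on the right vanish.

Let $(h_i)$ be the basis dual to $(F(\xi_i))$ in the span of these vectors. Then $u_i=h_i^*F$ are Lagrange polynomials. By orthogonality of the two classes, $u_i$ is a combination of the components of $\Pi F$ if $w_i>0$, and of $(I-\Pi)F$ if $w_i<0$. At an optimum, therefore, $L^-(|u_i|^2)=0$ in the first case and $L^+(|u_i|^2)=0$ in the second.

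Put $R=L^+-\mu^+=L^--\mu^-$. By Cauchy--Schwarz, $R(u_i\bar f)=0$ for all $i$ and all $f\in\cV$. Given $f$, the function $f_0=f-\sum_if(\xi_i)u_i$ vanishes on $\Xi$, so
\[
R(|f|^2)=R(|f_0|^2)=L^+(|f_0|^2)\ge0 .
\]
Thus the Toeplitz matrix of $R$ is positive semidefinite. Its diagonal entries equal $R(1)$, which is $0$ by optimality. Hence $R=0$.
\end{proof}

\begin{thm}\label{thm:measure}
Suppose that $(\TV_d)$ recovers $\mu$. Then $\kappa=\kappa(\cL_d)$ is finite, and $(\bS_D)$ recovers $\mu$ for every
\[
D\ge C\,d\log(2d)\log(r\kappa).
\]
For every $t$, $(\bP_D)$ recovers $\mu$ when $D\ge C\big(t+d^2\log^2(2d)\log(r\kappa(\cP_t))\big)$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:cert}(i), $\kappa<\infty$, so $d\ge1$, and there is a certificate in $\cL_d$. Proposition \ref{prop:lower} gives $1/\Delta(\mu)\le Cd\log(2d)$. Apply Proposition \ref{prop:maps}(i) and Lemma \ref{lem:unique}.
\end{proof}

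\begin{thm}\label{thm:support}
Let $\Delta=\Delta(\Xi)$, and let $d$ be the least degree at which $(\TV_d)$ recovers $\Xi$. Then
\[
\frac{c}{\Delta\log(4/\Delta)}\le d\le\frac{C\log r}{\Delta}.
\]
The program $(\bS_D)$ recovers $\Xi$ for every $D\ge C\Delta^{-1}\log r$. In particular it does so for every
\[
D\ge C\,d\log(2d)\log r .
\]
\end{thm}
\begin{proof}
The map in Proposition \ref{prop:maps}(ii) separates every measure with support $\Xi$. So Lemma \ref{lem:unique} gives the first claim on $(\bS_D)$, and with Lemma \ref{lem:cert}(ii) it gives the upper bound on $d$. Proposition \ref{prop:lower}, applied to every sign pattern, gives $1/\Delta\le Cd\log(2d)$. This implies the last claim. It also implies the lower bound on $d$, since either $d\ge1/\Delta$ or $\log(2d)\le\log(4/\Delta)$.
\end{proof}

\begin{rem}
After enlarging $C$, the Lagrange polynomials above have degree at most $D-2$. Then the optimal Toeplitz matrices of orders $D$ and $D-2$ both have rank $|\Xi_\pm|$. These are the rank conditions under which the atoms are extracted in \cite[\S3.4]{JLM}. The same holds in Theorem \ref{thm:hol} below.
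\end{rem}

\section{Recovery from holomorphic moments}

In $(\bH_D)$ only the first row and column of the Toeplitz matrices are tied to the data. The certificate must now be the real part of a holomorphic polynomial. This is where innerness is used.

\begin{lem}\label{lem:hol}
If there is an inner map of degree $t\ge1$ with Gram matrix $I$, then $(\bH_D)$ recovers $\Xi$ for every $D\ge6t$.
\end{lem}
\begin{proof}
Write the map as $F=Ue_1$. After a constant unitary change, $F(\xi_i)=e_i$. Call $g\in\cP_D$ \emph{contractive} if $1-|g|^2\in\Sigma(\cP_D)$. For such a $g$ and any $L\ge0$ on $\Sigma(\cP_D)$,
\begin{equation}\label{eq:contr}
2\Re L(1-g)=L(|1-g|^2)+L(1-|g|^2)\ge L(|1-g|^2).
\end{equation}
Any unimodular values $\epsilon_i$ at the points $\xi_i$ are taken by a contractive $g\in\cP_{2t}$. Indeed, let $E=\operatorname{diag}(\epsilon_1,\dots,\epsilon_r,1,\dots,1)$. The transpose $U^T$ is unitary on $\T^n$. So $U^TEF$ is a sphere map with components in $\cP_{2t}$, and its first component is $g=F^TEF$.

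Let $q$ be such a polynomial with $\epsilon_i=\operatorname{sign}w_i$. For feasible $L^\pm$,
\[
L^+(1)+L^-(1)-\|\mu\|_{TV}=\Re L^+(1-q)+\Re L^-(1+q)\ge0,
\]
so $(\mu^+,\mu^-)$ is optimal. Let $L^\pm$ be optimal, and put $\cN^\pm=\{f\in\cP_D:L^\pm(|f|^2)=0\}$. These are subspaces. They are stable under multiplication by holomorphic monomials, hence by polynomials, as long as the degree stays at most $D$. Also $L^\pm(f\bar h)=0$ for $f\in\cN^\pm$ and $h\in\cP_D$. By \eqref{eq:contr}, $1-q\in\cN^+$ and $1+q\in\cN^-$. Hence
\begin{equation}\label{eq:first}
L^+(f)=(L^+-L^-)\Big(\frac{1+q}2f\Big)=\mu^+(f)\qquad\text{for }f\in\cP_{4t}.
\end{equation}

For $z^\beta\in\cP_{2t}$ take a contractive $g_\beta\in\cP_{2t}$ equal to $\bar z^\beta$ on $\Xi$. Then $z^\beta g_\beta\in\cP_{4t}$ is contractive and equals $1$ on $\Xi$. By \eqref{eq:first} and \eqref{eq:contr}, $1-z^\beta g_\beta\in\cN^+$. For $f\in\cP_{2t}$ we get $f(1-z^\beta g_\beta)\in\cN^+$. Pairing this with $z^\beta$ gives
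\[
L^+(f\bar z^\beta)=L^+(fg_\beta)=\mu^+(fg_\beta)=\mu^+(f\bar z^\beta).
\]
So $L^+=\mu^+$ on $\cP_{2t}\overline{\cP_{2t}}$. In particular, every element of $\cP_{t+1}$ that vanishes on $\Xi$ lies in $\cN^+$.

Let $I_\alpha=\sum_{i\le r}\xi_i^\alpha F_i\in\cP_t$ be the interpolant of $z^\alpha$. Both $1-I_0$ and $z_kI_\alpha-I_{\alpha+e_k}$ lie in $\cN^+$. By induction on the degree, $z^\alpha-I_\alpha\in\cN^+$ for all $z^\alpha\in\cP_D$. Hence $L^+(z^\alpha\bar z^\beta)=L^+(I_\alpha\overline{I_\beta})=\mu^+(z^\alpha\bar z^\beta)$ for all entries of the Toeplitz matrix. The same argument applies to $L^-$.
\end{proof}

\begin{thm}\label{thm:hol}
Both $(\bP_D)$ and $(\bH_D)$ recover $\Xi$ for every $D\ge C\Delta(\Xi)^{-2}\log r$. In particular, if $(\TV_d)$ recovers $\Xi$, they do so for every
\[
D\ge C\,d^2\log^2(2d)\log r .
\]
\end{thm}
\begin{proof}
Apply Lemmas \ref{lem:unique} and \ref{lem:hol} to the inner map of Proposition \ref{prop:maps}(ii). Then use Lemma \ref{lem:cert}(i) and Proposition \ref{prop:lower}.
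\end{proof}

The hypothesis on $(\TV_d)$ enters only through the existence of certificates. So the same bounds compare the SDP with the other two methods of \cite{JLM}.

\begin{cor}\label{cor:three}
Suppose that every sign pattern on $\Xi$ is interpolated by a real $p\in\cL_{d_0}$ with $\|p\|_\infty\le A$. Put $d=4Ad_0$. Then $(\bS_D)$ recovers $\Xi$ for $D\ge Cd\log(2d)\log r$, and $(\bP_D)$ and $(\bH_D)$ do so for $D\ge Cd^2\log^2(2d)\log r$. The hypothesis holds in the following two cases.

(i) The set $\Xi$ lies on the grid of $N$-th roots of unity with $N\ge2\pi d_0$, and $\ell_1$-minimization over the grid, with the moments in $\cL_{d_0}$, recovers every real measure with support $\Xi$. Then $A=2$.

(ii) For some set $\Lambda$ of exponents with $\|\alpha\|_1\le d_0/2$, the Vandermonde matrix $V=|\Lambda|^{-1/2}(\xi_i^\alpha)_{\alpha\in\Lambda,\,i\le r}$ satisfies $V^*V\succeq\lambda I$ with $\lambda>0$. Then $A=1/\lambda$.
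\end{cor}
\begin{proof}
As in \cite[\S3.3]{JLM} we compose with a Chebyshev polynomial. Take an odd $M$ with $\pi A/2\le M\le4A$. Then $T_M(p\sin(\pi/2M))$ is, up to sign, a certificate of degree at most $d$. So $1/\Delta(\Xi)\le Cd\log(2d)$, and Theorems \ref{thm:support} and \ref{thm:hol} apply.

In case (i), LP duality gives an interpolant $p$ bounded by $1$ on the grid. By \eqref{eq:bern}, $\|p\|_\infty\le1+\frac12\|p\|_\infty$. In case (ii), let $F=|\Lambda|^{-1/2}(z^\alpha)_{\alpha\in\Lambda}$ and $u=(V^*V)^{-1}V^*F$. The $u_i$ are Lagrange polynomials with $\sum_i|u_i|^2\le1/\lambda$. Take $p=\sum_i\pm|u_i|^2$.
\end{proof}

\section{Sharpness of the bounds}

\subsection{The logarithm is needed}
The example adapts the function of Ambainis and Belovs \cite{AmB} that separates polynomial degree from quantum query complexity. To handle all sums of squares we use the functionals of Grigoriev and Schoenebeck \cite{Gri,Sch}.

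\begin{thm}\label{thm:log}
For every $D\ge2$ there is a measure $\mu$ on some torus, with $r\le D^{CD}$ atoms and $\kappa(\cP_1)\le400D$, such that $(\TV_{22})$ recovers $\mu$ while the value of $(\bS_D)$ is less than $\frac12\|\mu\|_{TV}$.
\end{thm}

So in Theorem \ref{thm:measure} the factor $\log(r\kappa)$ cannot be replaced by $o(\log(r\kappa)/\log\log(r\kappa))$.

\begin{proof}
Apply Lemma \ref{lem:system} of the Appendix with $K=64D^2$ and $T=8D$. We get equations $\sum_{v\in e}x_v=b_e$ in the unknown $x\in\Z_q^{3N}$, indexed by the triples $e$ of $K$ perfect matchings $M_1,\dots,M_K$. Here $N,q\le D^C$. Let $\zeta=e^{2\pi\im/q}$ and $n_0=3Nq$. Encode $x$ as the point $\xi(x)=(\zeta^{ax_v})_{v\le3N,\,a\in\Z_q}$ of $\T^{n_0}$.

\emph{A certificate of bounded degree.} For $z\in\T^{n_0}$ and each $v$, the numbers $|q^{-1}\sum_az_{v,a}\zeta^{-au}|^2$, $u\in\Z_q$, sum to $1$ by Parseval's identity. Draw the $x_v$ independently from these laws, and let $P(z)$ be the expected number of satisfied equations divided by $4N$. Then $P\in\cL_6$ and $0\le P\le1$. So $p=T_3(1-2P)\in\cL_{18}$ is bounded by $1$. It equals $1$ at $\xi(x)$ if $x$ satisfies no equation, and $-1$ if $x$ satisfies exactly $N$ equations.

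\emph{Two laws that sums of squares cannot distinguish.} Let $\nu_0$ be the law of $\xi(x)$ for uniform $x$. Let $\nu_s$ be its law when $x$ is a uniform solution of the equations of $M_s$, and put $\bar\nu=K^{-1}\sum_{s=1}^K\nu_s$. We claim that
\begin{equation}\label{eq:fool}
|\nu_0(h)-\bar\nu(h)|\le\tfrac12\qquad\text{whenever }1\pm h\in\Sigma(\cL_D).
\end{equation}
Write $|\cdot|$ for the size of the support of a vector over $\Z_q$. Under $z=\xi(x)$, a monomial of $\cL_k$ becomes a character $\chi_\gamma(x)=\zeta^{\gamma\cdot x}$ with $|\gamma|\le k$. For a vector $c$ indexed by the triples, put $\partial c=\sum_ec_e1_e$. By Lemma \ref{lem:system}(a), $|\partial c|\ge|c|/2$ whenever $|c|\le8D$. So each $\gamma$ has at most one representation $\gamma=\partial c$ with $|c|\le4D$. For $y\in\{0,1\}^K$ and $|\gamma|\le2D$ define
\[
L_y(\chi_\gamma)=\zeta^{c\cdot b}\prod_{s:\ c\neq0\text{ on }M_s}y_s
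\]
if this representation exists, and $L_y(\chi_\gamma)=0$ otherwise. Then $L_0=\nu_0$ and $L_{e_s}=\nu_s$ on these characters.

On $\{|\gamma|\le D\}$, the relation $L_y(\chi_{\gamma-\gamma'})\ne0$ is an equivalence. For transitivity, the sum of the representations of $\gamma-\gamma'$ and $\gamma'-\gamma''$ has size at most $8D$, hence at most $2|\gamma-\gamma''|\le4D$. This also shows that the phases multiply. So the matrix $(L_y(\chi_{\gamma-\gamma'}))$ is a direct sum of positive semidefinite blocks of rank one.

It follows that $Q(y)=L_y(h\circ\xi)$ is real and bounded by $1$ on $\{0,1\}^K$. It has degree at most $4D$. Now \eqref{eq:markov} gives $K|\bar\nu(h)-\nu_0(h)|\le32D^2$, which is \eqref{eq:fool}.

\emph{The measure.} Under $\nu_0$ each equation holds with probability $1/q$, and so does each equation outside $M_s$ under $\nu_s$. Condition each law on the event that none of these equations holds. This event has probability at least $1-KN/q\ge0.99$. The conditioned $\nu_0$ and $\bar\nu$ are supported on $\{p=1\}$ and $\{p=-1\}$, and satisfy \eqref{eq:fool} with the bound $0.54$. By Carath\'eodory's theorem, replace each of them by a probability measure on at most $\dim\cL_{2D}\le(2n_0+1)^{2D}$ of its atoms, with the same moments on $\cL_{2D}$. Their difference has $r\le D^{CD}$ atoms and norm $2$.

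\emph{Padding.} Add $r$ coordinates $z'_1,\dots,z'_r$. At the $i$-th atom set $z'_i=e^{\im\eta}$ with $\eta=1/(100D)$, and $z'_j=1$ for $j\ne i$. Call the resulting measure $\mu$. The functions $(z'_i-1)/(e^{\im\eta}-1)$ are Lagrange polynomials, so $\kappa(\cP_1)\le400D$. By Lemma \ref{lem:cert}(ii), $(\TV_{22})$ recovers $\mu$.

If $1\pm h\in\Sigma(\cL_D)$ on the larger torus, this remains true after setting the new variables to $1$. By \eqref{eq:bern}, doing so changes the value of $h$ at each atom by at most $2D\eta=0.02$. So $\mu(h)\le0.58<1$, and \eqref{eq:dual} concludes the proof.
\end{proof}

\begin{rem}
Theorem \ref{thm:measure} has no analogue for $(\bH_D)$, so the hypothesis on all signs in Theorem \ref{thm:hol} matters. Put weight $1$ at $(\lambda,\lambda)$ and weight $-1$ at $(\lambda,-\lambda)$ for each $\lambda$ with $\lambda^{D+1}=1$. This measure annihilates $\cP_D$ and has the certificate $\Re(z_1\bar z_2)$. Pad it as above. Then $r=2D+2$, $\kappa(\cP_1)\le400D$, and $(\TV_6)$ recovers it. But by \eqref{eq:bern} and the Hahn--Banach theorem, a measure of norm at most $\|\mu\|_{TV}/100$ has the same moments on $\cP_D$.
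\end{rem}

\subsection{The square is needed}
The next theorem is related in spirit to the result of Tang and Wright \cite{TW} that amplitude amplification requires inverses. The labels in the construction resemble the cheat sheets of \cite{ABKo}. The proof uses only classical function theory.

\begin{thm}\label{thm:quad}
For every $D\ge2$ there is a set $\Xi$ in some torus, with $\log r\le C\log^2D$, that is recovered by $(\TV_d)$ and by $(\bS_d)$ for all $d\ge C\sqrt D\log^2D$. It is not recovered by $(\bP_D)$, by $(\bH_D)$, or by TV minimization with the moments in $\cP_D$.
\end{thm}
\begin{proof}
\emph{The support.} Let $K=32D$, $m=\lceil\log(256D^2)\rceil$ and $B=\lceil m\log(D+1)\rceil\le K$. Take the complete $K$-ary tree of depth $m$. Give two coordinates to each node other than the root, and $B$ further \emph{label} coordinates to each leaf. Fix an injective coding of the $m$-tuples of $(D+1)$-th roots of unity by elements of $\{\pm1\}^B$.

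A path $v_1,\dots,v_m$ from a child of the root to a leaf, together with such a tuple $(\lambda_1,\dots,\lambda_m)$, defines a point of the torus. This point has coordinates $(\lambda_l,-\lambda_l)$ at $v_l$, has the code of the tuple as the label of $v_m$, and has all other coordinates equal to $1$. Let $\Xi$ consist of these points and of $\one=(1,\dots,1)$. Then $r=1+(K(D+1))^m$.

\emph{The dispersion.} We show that $\Delta(\Xi)^2>\varepsilon:=1/(2K)$, which gives the first assertion by Theorem \ref{thm:support}. Suppose that $X,Y\in\Xi$ are independent, have disjoint ranges, and satisfy $\E|X_k-Y_k|^2\le\varepsilon$ for all $k$.

Let $a$ and $b$ be the probabilities that their paths visit a given node. Since $|1-\lambda|^2+|1+\lambda|^2=4$, we have $a(1-b)+b(1-a)\le\varepsilon/2$. So either $a,b\le\varepsilon$ or $a,b\ge1-\varepsilon$. In the second case call the node \emph{heavy}. Some child of the root is heavy, since otherwise $X=Y=\one$ with positive probability. A heavy node that is not a leaf has a heavy child, since $K\varepsilon<1-\varepsilon$. So some leaf is heavy. When both points visit it, their labels differ. Hence $4(1-2\varepsilon)\le B\varepsilon\le1/2$, which is false.

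\emph{A Harnack inequality.} Let $\rho=1-1/(4D)$. Call a holomorphic polynomial $h$ \emph{admissible} if it has degree at most $D$ and $\Re h\ge0$ on the closed polydisc. For a random point $Z$ of a torus, let $\Gamma(Z)$ be the least constant such that
\[
|\E h(\rho Z)-h(\rho\one)|\le\Gamma(Z)\,\Re h(\rho\one)\qquad\text{for all admissible }h .
\]
Recall Carath\'eodory's inequality: if $g$ is holomorphic on the unit disc and $\Re g\ge0$, its Taylor coefficients of positive index are at most $2\Re g(0)$ in modulus. Using also the automorphism of the disc that exchanges $0$ and $\rho$, we get
\begin{equation}\label{eq:har}
|g(a)-g(b)|\le8D\,\Re g(b),\qquad\Re g(a)\le8D\,\Re g(b)\qquad\text{for }\{a,b\}=\{0,\rho\}.
\end{equation}
We need three rules, in which $\gamma>0$.

(a) \emph{Every $Z$ has $\Gamma(Z)\le128D^2$.} By \eqref{eq:har} on complex lines through $0$, $|h(\rho z)-h(\rho\one)|\le16D\,\Re h(0)\le128D^2\,\Re h(\rho\one)$.

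(b) \emph{Let $Z=(\lambda,-\lambda,Z_\lambda)$, where $\lambda$ is a uniform $(D+1)$-th root of unity and $\Gamma(Z_\lambda)\le\gamma$ for each $\lambda$. Then $\Gamma(Z)\le8D(1+\gamma)$.} The average of $h(\rho\lambda,-\rho\lambda,\rho\one)$ over $\lambda$ is $h(0,0,\rho\one)$, because $\deg h\le D$. Applying the hypothesis for each $\lambda$ and averaging gives
\[
|\E h(\rho Z)-h(0,0,\rho\one)|\le\gamma\,\Re h(0,0,\rho\one).
\]
Now apply \eqref{eq:har} to $g(u)=h(u,u,\rho\one)$.

(c) \emph{Let $Z_1,\dots,Z_K$ live on disjoint blocks of coordinates, with $\Gamma(Z_j)\le\gamma$. Let $Z$ equal $Z_j$ on a uniformly chosen block $j$ and $\one$ on the others. Then $\Gamma(Z)\le2\gamma/K$.} For complex $\eta$ with $|\eta|\le1/\gamma$, consider the functional
\[
h\mapsto h(\rho\one)+\eta\big(\E h(\rho Z_j)-h(\rho\one)\big)
\]
acting on the variables of block $j$. It sends admissible polynomials to admissible polynomials in the remaining variables. Apply it to all $K$ blocks in turn, with the same $\eta$. The result is a polynomial $\Phi(\eta)$ with $\Re\Phi\ge0$ for $|\eta|\le1/\gamma$. We have $\Phi(0)=h(\rho\one)$ and $\Phi'(0)=K(\E h(\rho Z)-h(\rho\one))$. Carath\'eodory's inequality gives $|\Phi'(0)|\le2\gamma\Re\Phi(0)$, as required.

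Now let $Z$ be uniform on $\Xi\setminus\{\one\}$. Use (a) for the labels. Then climb the tree, conditioning at each level on the roots of unity attached to the higher levels. At each level, (b) and (c) replace the bound $\gamma$ by $(1+\gamma)/2$. So $\Gamma(Z)\le1+2^{-m}128D^2\le3/2$.

\emph{Failure of recovery.} Let $\mu$ have support $\Xi$ and be positive only at $\one$. We claim that no $h\in\cP_D$ satisfies
\begin{equation}\label{eq:noh}
0\le\Re h\le2\ \text{ on the torus},\qquad\Re h(\one)=0,\qquad\Re h\ge1\ \text{ on }\Xi\setminus\{\one\}.
\end{equation}
Such an $h$ would be admissible. Szeg\H{o}'s inequality \cite{RS} states that a univariate polynomial $g$ of degree at most $D$ with $|\Re g|\le1$ on the unit disc has $|g'|\le D$ there. Applied to $g(u)=1-h(uz)$, it gives $|h(z)-h(\rho z)|\le1/4$ on the torus. Then
\[
\tfrac34\le\Re\,\E h(\rho Z)\le(1+\Gamma(Z))\,\Re h(\rho\one)\le\tfrac58,
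\]
a contradiction.

If $\mu$ were optimal for TV minimization with the moments in $\cP_D$, the argument of Lemma \ref{lem:cert}(i) would give a certificate $\Re g$ with $g\in\cP_D$. Then $h=1-g$ would satisfy \eqref{eq:noh}. If $(\bP_D)$ had value $\|\mu\|_{TV}$, then \eqref{eq:dual} would give a certificate $p$ with $(1+p)/2=\|F\|^2$, where $F$ has components in $\cP_D$. Then $h=1-F(\one)^*F$ would satisfy \eqref{eq:noh}. Finally, the value of $(\bH_D)$ is at most that of $(\bP_D)$.
\end{proof}

\section{Conclusion}

We have compared total variation minimization with its semidefinite relaxations instance by instance, with constants that do not depend on the number of variables.
\begin{itemize}
\item The degree that a support needs is the reciprocal of its dispersion, up to logarithmic factors.
\item The symmetric Toeplitz hierarchy is exact within logarithmic factors of that degree. In the sense of Corollary \ref{cor:three}, it therefore matches the grid LP and a well conditioned Prony method.
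\item The hierarchy with holomorphic moments is always exact at a finite order. Its worst-case cost is quadratic in the degree, up to logarithmic factors.
\end{itemize}
These statements concern the degree. A relaxation of order $D$ uses all the moments in its space $\cW$, and in high dimension a logarithmic factor in $D$ can increase their number considerably. We do not know whether the factor $\log(2d)$ is needed, whether $\kappa$ can be removed from Theorem \ref{thm:measure}, or whether the factor $\log r$ is needed when Theorem \ref{thm:support} compares $(\bS_D)$ with $(\TV_d)$.

\appendix
\section{Appendix}

The following lemma is a standard application of the probabilistic method. For part (b), compare \cite[Proposition 5]{AmB}.

\begin{lem}\label{lem:system}
Let $K,T\ge4$ be integers, let $N=(32K)^4(2T)^5$, and let $q$ be a prime with $100KN\le q\le200KN$. There are $K$ partitions $M_1,\dots,M_K$ of a set of $3N$ vertices into triples, and an element $b_e\in\Z_q$ for each of the $KN$ triples, with the following properties.

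(a) For any $t\le T$ of the triples, at least $t/2$ vertices lie in exactly one of them. In particular the triples are distinct.

(b) No $x\in\Z_q^{3N}$ satisfies $4N$ of the equations $\sum_{v\in e}x_v=b_e$.
\end{lem}
\begin{proof}
Split the vertices into three parts of size $N$. Form each $M_s$ from independent uniform orderings of the three parts. Fix $t\le T$ triples and reveal their $3t$ entries one at a time. Each entry repeats an earlier vertex with conditional probability at most $T/(N-T)\le2T/N$. If the triples cover fewer than $7t/4$ vertices, there are more than $5t/4$ repeats. The probability that this happens for some family is at most
\[
\sum_{t\ge1}(KN)^t\,2^{3t}(2T/N)^{5t/4}=\sum_{t\ge1}4^{-t}<1 .
\]
If $t$ triples cover at least $7t/4$ vertices, then at least $2\cdot7t/4-3t=t/2$ vertices are covered exactly once. This proves (a).

Choose the $b_e$ independently and uniformly. The probability that (b) fails is at most $q^{3N}\binom{KN}{4N}q^{-4N}\le(K^4/q)^N<1$.
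\end{proof}

\end{document}
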